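# The Exact Convergence Exponent of a Block-Partitioned Neurodynamic Approach for Gaussian Basis Pursuit With Compressible Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Liao, Zhou and He proved that their distributed projection neurodynamic approach, DCPNA-B, converges globally for Basis Pursuit (BP) with a block-partitioned matrix, but gave no rate. We determine how far this result can be improved when the $m\times n$ matrix is Gaussian, $m/n$ tends to a constant in $(0,1)$, the network is fixed, and the signal is compressible with a tail that does not vanish too fast. First, we find the limit law of the smallest singular value of the optimal basis of BP. Then, we prove that every trajectory of DCPNA-B converges exponentially, and that the worst-case exponent has order exactly $m^{-2}$ for every block partition. For balanced random partitions, we give its limit distribution in closed form. Finally, a local filter raises the exponent to order $m^{-1}$ without extra communication. This order is optimal among approaches that are smooth near an equilibrium and have bounded overshoot and input gain.**

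***Index Terms*—Basis Pursuit, neurodynamic approach, block partition, convergence exponent, lower bound, random matrices.**

## I. INTRODUCTION

Images and most other measured signals are compressible rather than sparse: their coefficients decay, but few of them vanish. Such a signal $x^o\in\mathbb R^n$ is commonly reconstructed from $b=Ax^o\in\mathbb R^m$, $m<n$, by Basis Pursuit (BP) [2]:
$$\min\|x\|_1,\quad\text{s.t. }Ax=b.\tag{1}$$
Zhao et al. [1] cut $A$ into $p\times q$ blocks, one for each agent, and proposed the continuous-time approach DCPNA-B for (1). They proved global convergence and tested it on sparse vectors and on images. We ask for its *convergence exponent* $\gamma$, the supremum of all $\gamma'$ such that the output error of every trajectory is $O(e^{-\gamma't})$.

Exponential rates are known for related methods. Balavoine et al. [3] bounded the speed of the locally competitive algorithm. Demanet and Zhang [4] expressed the eventual rate of the Douglas–Rachford iteration for BP by a principal angle. Ozaslan et al. [5] and Saoud [6] gave conditions for exponential convergence of primal-dual flows. Such rates contain constants that depend on the instance. For DCPNA-B, the relevant constant turns out to be the smallest singular value $\sigma$ of the optimal basis, that is, of the columns of $A$ that BP selects.

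For random linear programs, Xiong [8] proved polynomial iteration bounds for a restarted primal-dual method in Todd's model [7]. The optimal basis is planted in that model, so its entries are independent. Ben-Hur et al. [9] computed the distribution of the exponent of an interior-point flow on Gaussian programs. Their work is the closest in aim to ours, but that flow is centralized and inverts a state-dependent matrix, and its exponent is a reduced cost.

Two difficulties arise for (1). First, the optimal basis is chosen by the optimization, and $b$ itself depends on $A$. Second, the slow modes of DCPNA-B are oscillations whose damping is a second-order effect involving every agent. Moreover, its equilibria are not isolated, and its vector field can fail to be differentiable at them.

Under Assumptions 1 and 2 below (Gaussian matrix, compressible signal, fixed network), our contributions are the following.

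- We prove that $\mathbb P(m\sigma>t)$ tends to
$$Q(t)=e^{-t-t^2/2}\big(I_0(2t)+I_1(2t)\big),\tag{2}$$
where $I_j$ are the modified Bessel functions. The limit depends neither on the signal nor on $m/n$.
- We prove that $\gamma$ has order $\sigma^2\asymp m^{-2}$ for every block partition. For balanced random partitions, $\mathbb P(m^2\gamma>\Gamma t^2)\to Q(t)$, where $\Gamma$ is an explicit function of the sampling ratio and the two graph spectra. To our knowledge, this is the first exact law for the exponent of a distributed approach to BP.
- We raise the exponent to order $m^{-1}$ by a local filter. No approach that is smooth near an equilibrium and has bounded overshoot and input gain achieves a better order.

Section II contains the preliminaries. Section III studies the optimal basis, and Section IV the convergence exponents. Examples are given in Section V, and Section VI concludes.

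## II. PRELIMINARIES

### A. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $L^{+j}$ for the $j$th power of the pseudoinverse of $L$. The vector of ones is $\mathbf 1$, and $P$ is the entrywise projection onto $[-1,1]$. The symbols $O_P$ and $o_P$ denote orders in probability as $m\to\infty$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the ratio $\delta$ and the graphs defined below.

### B. The Approach DCPNA-B

Agent $ij$ holds the block $A_{ij}\in\mathbb R^{m_i\times n_j}$. The variables $x,z,u$ each consist of $p$ vectors in $\mathbb R^n$, and $y,\lambda$ each consist of $q$ vectors in $\mathbb R^m$. Let $(\mathbf Ax)_{ij}=A_{ij}x_{ij}$ and $\mathbf b=\mathbf 1\otimes b/q$. Let $L_r=L^{\rm row}\otimes I_n$ and $L_c=L^{\rm col}\otimes I_m$, where $L^{\rm row}$ and $L^{\rm col}$ are graph Laplacians of orders $p$ and $q$. DCPNA-B [1, Eq. (13)] is
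$$\begin{cases}\dot x=-P(x+z)-\mathbf A^\top\lambda-L_ru,\\ \dot z=\tfrac12\big(P(x+z)-z\big),\\ \dot y=L_c\lambda,\\ \dot\lambda=\mathbf A(x+\dot x)-\mathbf b-L_c(y+\lambda),\\ \dot u=L_r(x+\dot x).\end{cases}\tag{3}$$
The exponent $\gamma$ refers to the initial states allowed in [1], namely those with $z(0)\in[-1,1]^{np}$. Then $z(t)$ stays in this box. Note that $\|\mathbf A\|\le\|A\|$, that the $q$ parts of $\mathbf A(\mathbf 1\otimes v)$ sum to $Av$, and that the $p$ parts of $\mathbf A^\top(\mathbf 1\otimes\ell)$ sum to $A^\top\ell$.

### C. Assumptions

Let $E_r(k)$ be the $L_r$-distance from $x^o$ to the set of $k$-sparse vectors.

*Assumption 1:* The entries of $A$ are independent $N(0,1/m)$, and $m/n\to\delta\in(0,1)$. The signal $x^o$ is deterministic, $E_2(m)>0$, and $E_1(k)=o(mE_2(m))$ for some $k=o(n)$.

We put $\kappa=1/\delta-1$. The tail condition holds, with $k=\lceil n/\log n\rceil$, if the $i$th largest magnitude in $x^o$ has order $i^{-a}$ for a fixed $a\ge0$. It also holds for an $o(n)$-sparse vector plus a perturbation whose entries have a common nonzero magnitude, however small.

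*Assumption 2:* The numbers $p,q$ and the two weighted graphs are fixed. Both graphs are undirected and connected.

The last assumption is needed only for the exact constant.

*Assumption 3:* The block sizes are $m_i=m/p+o(m)$ and $n_j=n/q+o(n)$. Rows and columns are dealt to the blocks uniformly at random, independently of $A$.

### D. Random Matrices

We use four standard facts.

**F1** [14]: With probability tending to one, the $m$ singular values of $A$ lie in $[c,C]$, and all columns of $A$ have norm $1+o(1)$.

**F2** (Kashin, Garnaev–Gluskin [15]): With probability tending to one, $\|w\|\le C\|w\|_1/\sqrt n$ for all $w\in\ker A$.

**F3** (Blaschke–Petkantschin [10, Sec. 7.2]): Write an $m\times(m-1)$ matrix as $O\binom0H$, where $H$ is square and $O$ is an orthogonal matrix chosen as a measurable function of its first column. Lebesgue measure then becomes a constant multiple of $|\det H|\,dH$ times the uniform measure of that column.

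**F4** [16]: Let $\mathcal W$ be a Wishart matrix of order $k$ with $\nu\ge k$ degrees of freedom and covariance $\Sigma$. The mean of a principal minor of order $j$ is $\nu!/(\nu-j)!$ times the same minor of $\Sigma$. If $\Sigma=I$, the eigenvalue density is proportional to $\prod_i\mu_i^{(\nu-k-1)/2}e^{-\mu_i/2}\prod_{i<l}|\mu_i-\mu_l|$, and $\mathbb E\operatorname{tr}\mathcal W^{-1}=k$ when $\nu=k+2$.

## III. THE OPTIMAL BASIS OF GAUSSIAN BASIS PURSUIT

Let $x^*$ solve (1). Let $S$ be its support, $Z$ the complement of $S$, and $\varsigma=\operatorname{sign}(x_S^*)$. Put $B=A_S$ and $\sigma=\sigma_{\min}(B)$.

Facets of Gaussian polytopes are known to have determinant-weighted laws [10], [11]. The next lemma adapts this idea to the dependent right-hand side $b=Ax^o$.

*Lemma 1:* Under Assumption 1, almost surely $x^*$ is unique, $B$ is square and invertible, and the unique dual solution $\eta=B^{-\top}\varsigma$ satisfies $\|A_Z^\top\eta\|_\infty<1$. Define
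$$a=\frac{x_Z^o}{\|x_Z^o\|},\quad\beta=B^{-1}A_Za,\quad R=(I+\beta\beta^\top)^{1/2},\quad Y=A_Z(I-aa^\top).$$
There are orthogonal matrices $O_1,O_2$ such that
$$B=O_1\begin{bmatrix}h&0\\ g&H\end{bmatrix}O_2^\top R^{-1},\qquad h=\frac{\|R\varsigma\|}{\|\eta\|}.\tag{4}$$
Let $Y'$ consist of the last $m-1$ rows of $O_1^\top Y$. Given $(S,\varsigma,\beta,h,O_1,O_2)$, the variables $g,H,Y'$ are independent, and:

1) $g\sim N(0,I/m)$;
2) the rows of $Y'$ are independent $N(0,(I-aa^\top)/m)$;
3) $H$ has density proportional to $(\det H)^2e^{-m\|H\|_F^2/2}$.

*Proof:* Fix any set $S$ of size $m$ and any sign vector $\varsigma$, not necessarily optimal, and define the above quantities for them. Since $E_2(m)>0$, we have $x_Z^o\ne0$. Almost surely $B$ is invertible. Given $B$, the vectors $B^{-1}b=x_S^o+\|x_Z^o\|\beta$ and $A_Z^\top\eta$ each have a density. Hence, almost surely, the former has no zero entry and the latter has no entry $\pm1$. As (1) has a basic optimal solution, the first assertion follows from complementary slackness.

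The variables $B$, $A_Za$ and $Y$ are independent. Substituting $A_Za=B\beta$ shows that $(B,\beta)$ has density proportional to $|\det B|e^{-m\|BR\|_F^2/2}$. Choose $O_2$ as a function of $\beta$, with first column $R\varsigma/\|R\varsigma\|$. Then $G=BRO_2$ is independent of $\beta$ and has density proportional to $|\det G|e^{-m\|G\|_F^2/2}$.

Apply F3 to the last $m-1$ columns of $G$. Orient the first column $o$ of $O_1$ so that its inner product $h$ with the first column of $G$ is positive. This gives the factorization (4), and $\eta=G^{-\top}O_2^\top R\varsigma=\|R\varsigma\|o/h$. Moreover,
$$|\det G|=h|\det H|,\qquad\|G\|_F^2=h^2+\|g\|^2+\|H\|_F^2.$$
Thus $\beta,o,h,g,H,Y^\top o,Y'$ are independent, and $g,H,Y'$ have the stated laws.

Finally, up to a null event, $(S,\varsigma)$ is optimal exactly when
$$\operatorname{sign}(x_S^o+\|x_Z^o\|\beta)=\varsigma,\qquad\|(\beta^\top\varsigma)a+Y^\top\eta\|_\infty<1.$$
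This event depends only on $(\beta,o,h,Y^\top o)$. Conditioning on it does not change the law of $(g,H,Y')$. ■

By F4, $mH^\top H$ has the eigenvalue law of a Wishart matrix of order $m-1$ with $m+1$ degrees of freedom. The limit law of its smallest eigenvalue is known [13]. We include a short derivation of the form that we need.

*Lemma 2:* For every $t>0$, $\mathbb P(m\sigma_{\min}(H)>t)\to Q(t)$.

*Proof:* Let $k=m-1$, and let $\mathcal W$ be Wishart of order $k$ with $k+1$ degrees of freedom and covariance $I$. Shifting all eigenvalues by $\theta$ in F4 gives
$$\mathbb P(m\sigma_{\min}(H)^2>\theta)=e^{-k\theta/2}\frac{f(\theta)}{f(0)},\qquad f(\theta)=\mathbb E\det(\mathcal W+\theta I)^{1/2}.$$
Use the identity
$$\det(\mathcal W+\theta I)^{1/2}=(2\pi)^{-k/2}\det(\mathcal W+\theta I)\int e^{-v^\top(\mathcal W+\theta I)v/2}\,dv.$$
With $w=\|v\|^2$, the factor $e^{-v^\top\mathcal Wv/2}$ turns the law of $\mathcal W$ into $(1+w)^{-(k+1)/2}$ times the Wishart law with covariance $(I+vv^\top)^{-1}$. Expand the determinant in principal minors. By F4, $f(\theta)$ is proportional to
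$$\int_0^\infty\frac{w^{k/2-1}e^{-\theta w/2}}{(1+w)^{(k+1)/2}}\sum_{j=0}^k\frac{\theta^j}{(j+1)!}\left[\binom{k-1}{j-1}+\frac1{1+w}\binom{k-1}{j}\right]dw.$$
Put $\theta=t^2/k$ and $w=ky$, and multiply by $k^{3/2}$. For $k\ge6$, the integrand is at most $C_t\,y^{-3/2}(1+1/y)\min\{1,y^3\}$. By dominated convergence, the limit is
$$\int_0^\infty y^{-3/2}e^{-\frac1{2y}-\frac{t^2y}2}\Big(I_2(2t)+\frac{I_1(2t)}{ty}\Big)dy=\sqrt{2\pi}\,e^{-t}\Big(I_2(2t)+\frac{1+t}tI_1(2t)\Big).$$
The corresponding limit for $\theta=0$ is $\sqrt{2\pi}$. The identity $I_2(2t)+I_1(2t)/t=I_0(2t)$ completes the proof. ■

*Theorem 1:* Under Assumption 1:

i) $\mathbb P(m\sigma>t)\to Q(t)$ for every $t>0$.

ii) $\|B^{-1}\|_F=O_P(m)$, and the largest norm of a row or column of $B^{-1}$ is $o_P(m)$.

iii) $\|B^{-1}(A_ZA_Z^\top-\kappa I)B^{-\top}\|=o_P(m^2)$.

*Proof:* Let $w=x^*-x^o$, and let $\mathcal I$ index the $k$ largest magnitudes in $x^o$, with $k$ as in Assumption 1. Optimality gives $\|w\|_1\le2\|w_{\mathcal I}\|_1+2E_1(k)$. By F2, $\|w_{\mathcal I}\|_1\le C\sqrt{k/n}\,\|w\|_1$. Hence, with probability tending to one, $\|w\|_1\le4E_1(k)$ and
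$$\|\beta\|=\frac{\|w_S\|}{\|x_Z^o\|}\le\frac{CE_1(k)}{\sqrt n\,E_2(m)}=o(\sqrt m).$$
Also $\|A^\top\eta\|\le\sqrt n$, so F1 gives $h\ge\sqrt m/\|\eta\|\ge c$.

Put $W=O_2\operatorname{diag}(0,H^{-1})O_1^\top$. By (4),
$$B^{-1}-W=(R-I)W+h^{-1}RO_2\binom{1}{-H^{-1}g}o^\top.$$
By F4, $\mathbb E\|H^{-1}\|_F^2=m(m-1)$. The law of $H$ is invariant under orthogonal multiplication on either side. Thus $\|H^{-1}g\|$ and $\|\beta^\top W\|/\|\beta\|$ have second moments at most $m$. Since $R-I$ is a multiple of $\beta\beta^\top$ with norm at most $\|\beta\|$, we obtain
$$\|B^{-1}-W\|_F=o_P(m).\tag{5}$$

For i): By (5), $1/\sigma=\|H^{-1}\|+o_P(m)$. Apply Lemma 2.

For ii): The Frobenius bound follows from (5). Given the singular values of $H$, invariance shows that the norm of each row or column of $W$ has fourth moment at most $3\|H^{-1}\|_F^4/(m-1)^2$. The largest such norm is therefore $O_P(m^{3/4})$. Use (5) again.

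For iii): We have $B^{-1}A_Z=\beta a^\top+B^{-1}Y=WY+o_P(m)$ in operator norm. The product $WY$ involves $Y$ only through $Y'$. Given $W$, the matrix $WYY^\top W^\top$ has mean $\frac{n-m-1}mWW^\top$. Its mean squared Frobenius deviation is at most $2n\|W\|_F^4/m^2=O_P(m^3)$. Together with (5), this proves iii). ■

We next show that the partition acts on the nearly singular directions of $B$ only through traces. For $v\in\mathbb C^S$, extended by zero, and $\ell\in\mathbb C^m$, write $\mathbf v=\mathbf 1\otimes v$ and $\boldsymbol\ell=\mathbf 1\otimes\ell$. For a real symmetric matrix $F$, write $F[w]=w^*(F\otimes I)w$. Let $\Pi_S$ and $\Pi_Z$ keep the coordinates in $S$ and $Z$, respectively.

*Lemma 3:* Let Assumptions 1–3 hold, and let $F$ be fixed, with $F\mathbf 1=0$. Uniformly in $v$ and $\ell$,
$$\begin{aligned}F[\mathbf A\mathbf v]&=q^{-1}\operatorname{tr}F\,\|v\|^2+o_P(m^2)\|Bv\|^2,\\ F[\Pi_S\mathbf A^\top\boldsymbol\ell]&=p^{-1}\operatorname{tr}F\,\|\ell\|^2+o_P(m^2)\|B^\top\ell\|^2,\\ F[\Pi_Z\mathbf A^\top\boldsymbol\ell]&=\kappa p^{-1}\operatorname{tr}F\,\|\ell\|^2+o_P(m^2)\|B^\top\ell\|^2.\end{aligned}$$
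The last formula holds whenever $\mathbf 1$ is an eigenvector of $F$.

*Proof:* The partition can be generated from independent uniform labels by relabeling randomly chosen surplus indices. Each index is relabeled with probability $o(1)$. The affected rows and columns of $B^{-1}$ therefore have Frobenius norm $o_P(m)$, and their effect fits within the stated errors. We may thus assume that the labels are independent.

Let $j(k)$ be the label of column $k$, let $r_k^\top$ be the corresponding row of $B^{-1}$, and let $G=B^\top B$. As a quadratic form in $Bv$, the first left-hand side has the matrix
$$\sum_{k,l\in S}G_{kl}F_{j(k)j(l)}\,r_kr_l^\top.$$
Condition on $A$. Since $F\mathbf 1=0$, the mean is $q^{-1}\operatorname{tr}F\sum_kG_{kk}r_kr_k^\top$, and the terms for distinct sets $\{k,l\}$ are uncorrelated. By Theorem 1 ii), the mean squared Frobenius deviation is at most
$$C_F\sum_{k,l}G_{kl}^2\|r_k\|^2\|r_l\|^2\le C_F\|G\|^2\|B^{-1}\|_F^2\max_l\|r_l\|^2=o_P(m^4).$$
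By F1, $G_{kk}=1+o_P(1)$ uniformly. This proves the first formula.

The other two follow in the same way, using the columns of $B^{-1}$ and $G=BB^\top$ or $G=A_ZA_Z^\top$. Multiplying $A$ on the left by an orthogonal matrix changes neither its law nor $S$. By concentration on the sphere, the diagonal entries of these two matrices are thus uniformly $\operatorname{tr}G/m+o_P(1)$. By F1, $\operatorname{tr}G/m$ tends to $1$ and $\kappa$, respectively. Finally, the last formula for $F=\mathbf 1\mathbf 1^\top$ is Theorem 1 iii). ■

## IV. CONVERGENCE EXPONENTS OF DISTRIBUTED PROJECTION NEURODYNAMIC APPROACHES

Throughout this section, Assumptions 1 and 2 hold. We work on the event where F1 and the first assertion of Lemma 1 hold, so that $\sigma\le C$. Subsections A and B are deterministic and apply to every partition.

### A. Exponential Convergence and a Faster Variant

We treat (3) together with a *filtered variant*. For a gain $0<\vartheta\le1$, add the local states
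$$\dot{\bar x}=\vartheta(x-\bar x),\qquad\dot{\bar\lambda}=\vartheta(\lambda-\bar\lambda),\tag{6}$$
and subtract $\dot{\bar x}$ and $\dot{\bar\lambda}$ from the right-hand sides of the equations for $\dot x$ and $\dot\lambda$ in (3). Filters of this kind were used to stabilize saddle flows in [17], [18]. The case $\vartheta=0$ will mean (3) itself, with all barred terms omitted.

Let $\xi$ denote the whole state. By the optimality conditions and Lemma 1, the equilibrium set $\mathcal E$ is given by
$$\begin{gathered}x=\bar x=\mathbf 1\otimes x^*,\qquad\lambda=\bar\lambda=-p\,\mathbf 1\otimes\eta,\qquad L_cy=\mathbf Ax-\mathbf b,\\ z\in[-1,1]^{np},\qquad\textstyle\sum_iz_i=pA^\top\eta,\qquad L_ru=-z-\mathbf A^\top\lambda.\end{gathered}\tag{7}$$
For each such $z$, the equations for $y$ and $u$ are solvable. We call an equilibrium *regular* if $z=\mathbf 1\otimes A^\top\eta$. The vector field is affine near a regular equilibrium.

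Tildes denote deviations from a chosen $\xi^*\in\mathcal E$. Let $\omega=(\tilde x,\tilde\lambda)$, and let $\bar\omega$ be the deviation of $(\bar x,\bar\lambda)$. Neither depends on the choice of $\xi^*$.

*Lemma 4:* Every trajectory converges to a point of $\mathcal E$. For all $\xi^*\in\mathcal E$ and $t\ge t_0$,
$$\|\tilde\xi(t)\|\le\sqrt3\,\|\tilde\xi(t_0)\|,\qquad\int_{t_0}^\infty\big(\|\dot\xi\|^2+\vartheta\|\omega-\bar\omega\|^2\big)dt\le C\|\tilde\xi(t_0)\|^2.\tag{8}$$

*Proof:* We use the Lyapunov function of [1] in Bregman form. Let $\psi$ be the convex function with $\nabla\psi=P$ and $\psi(0)=0$. Let $V$ be $\frac12\|\tilde\xi\|^2$ plus the Bregman divergence of $\psi$ between $x+z$ and its value at $\xi^*$. Then $\frac12\|\tilde\xi\|^2\le V\le\frac32\|\tilde\xi\|^2$.

Put $\tilde P=P(x+z)-z^*$. Substituting $\mathbf A^\top\tilde\lambda+L_r\tilde u=-\dot x-\tilde P-\dot{\bar x}$ and $\tilde z=\tilde P-2\dot z$ gives
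$$\dot V=-\|\dot x\|^2-2\|\dot z\|^2-\lambda^\top L_c\lambda-\tilde P^\top(\tilde x-2\dot z)-\vartheta\|\omega-\bar\omega\|^2-\vartheta(x-\bar x)^\top\dot x.\tag{9}$$
The vector $x-2\dot z=x+z-P(x+z)$ is normal to the box at $P(x+z)$, and $\mathbf 1\otimes x^*$ is normal at $z^*$. Hence $\tilde P^\top(\tilde x-2\dot z)\ge0$. The last term in (9) is at most $\frac\vartheta2\|x-\bar x\|^2+\frac12\|\dot x\|^2$. This proves (8), except for the integrals of $\|\dot\lambda\|^2$ and $\|\dot u\|^2$.

For these, put $\zeta=(\mathbf A^\top\lambda+L_ru,\ L_c\lambda)$. The second component of $\dot\zeta$ controls the distance of $\dot\lambda$ from consensus. The sum of the $p$ parts of its first component then controls the consensus value, by F1. Since $\dot u\in\operatorname{range}L_r$, we get $\|\dot\lambda\|+\|\dot u\|\le C\|\dot\zeta\|$.

Now $\zeta=\chi-(P(x+z),0)$, where $\chi=(-\dot x-\dot{\bar x},\dot y)$. With $d_0=\|\tilde\xi(t_0)\|$, both $\chi$ and $\frac d{dt}P(x+z)$ have $L^2$-norm at most $Cd_0$. The field is $C$-Lipschitz, so $\|\dot\xi\|\le Cd_0$ and $\|\ddot\xi\|\le C\|\dot\xi\|$ almost everywhere. In $\int\|\dot\zeta\|^2$, integrate the term $\dot\zeta^\top\dot\chi$ by parts. On every finite interval starting at $t_0$, this gives
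$$\int\|\dot\xi\|^2\le Cd_0^2+Cd_0\Big(\int\|\dot\xi\|^2\Big)^{1/2},$$
and (8) follows.

Finally, $\dot\xi$ is square integrable and uniformly continuous, so it tends to zero. The bounded trajectory thus has a limit point in $\mathcal E$, and it converges to that point by (8). ■

For the next lemma, let $v\in\mathbb R^S$ be the mean of the $p$ parts of $\Pi_S\tilde x$, and let $\ell$ be the mean of the $q$ parts of $\tilde\lambda$.

*Lemma 5:* Each $\xi^*\in\mathcal E$ has a neighborhood in which
$$\|\tilde x-\mathbf v\|+\|\tilde\lambda-\boldsymbol\ell\|+\|Bv\|+\|B^\top\ell\|\le C\|\dot\xi\|.\tag{10}$$
In particular, $\|\omega\|\le C\|\dot\xi\|/\sigma$ there. If a trajectory stays in this neighborhood during $[t_1,t_2]$, then
$$\Big\|\int_{t_1}^{t_2}\omega\,dt\Big\|\le\frac C\sigma\|\xi(t_2)-\xi(t_1)\|.\tag{11}$$

*Proof:* Near $\xi^*$ we have $\Pi_S\tilde P=0$. The differential equations therefore express each of
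$$L_c\tilde\lambda,\qquad L_r\tilde x,\qquad\mathbf A\tilde x-L_c\tilde y,\qquad\Pi_S(\mathbf A^\top\tilde\lambda+L_r\tilde u)\tag{12}$$
as a linear function of $\dot\xi$ with norm at most $C$.

For $k\in Z$, the mean of $z_{ik}^*$ over $i$ lies in $(-1,1)$. Fix $i,i'$ with $z_{ik}^*<1$ and $z_{i'k}^*>-1$. Near $\xi^*$, the equation for $\dot z$ gives
$$\tilde x_{ik}\le2\dot z_{ik},\qquad\tilde x_{i'k}\ge2\dot z_{i'k}.\tag{13}$$
By (12), $\tilde x$ and $\tilde\lambda$ are within $C\|\dot\xi\|$ of consensus. Then (13) gives $\|\Pi_Z\tilde x\|\le C\|\dot\xi\|$. Summing the parts of the last two expressions in (12) bounds $Bv$ and $B^\top\ell$, which proves (10).

We used only linear equations and inequalities with constant coefficients. They remain valid after integration over $[t_1,t_2]$, so the same argument gives (11). ■

*Theorem 2:* Let $\rho=\sigma^2$ for DCPNA-B, and $\rho=\min\{\vartheta,\sigma^2/\vartheta\}$ for the filtered variant. Every trajectory has a time $t_0$ such that
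$$\|\xi(t)-\xi(\infty)\|\le Ce^{-c\rho(t-t_0)}\operatorname{dist}(\xi(t_0),\mathcal E),\qquad t\ge t_0.$$
One may take $t_0=0$ for trajectories that start sufficiently near a given equilibrium.

*Proof:* Put $d(t)=\operatorname{dist}(\xi(t),\mathcal E)$. We first show that
$$d\le C\epsilon,\qquad\text{where }\epsilon=\|\dot\xi\|+\|\omega\|+\|\bar\omega\|.\tag{14}$$
The vector $P(x+z)=z+2\dot z$ lies in the box, and its parts sum to $pA^\top\eta+O(\epsilon)$. For each coordinate, move its $p$ entries in a common direction inside the box until their sum is exact. The total change has norm $O(\epsilon)$. The equations for $u$ and $y$ in (7) can then be met by changes of size $O(\epsilon)$. This proves (14).

By Lemma 4, the trajectory stays in a neighborhood from Lemma 5 after some time $t_0$. It does so from time zero if it starts near enough to an equilibrium. Put $d_0=d(t_0)$, and take all integrals over $[t_0,t_0+\tau]$.

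For DCPNA-B, (8), (10) and (14) give $\int d^2\le Cd_0^2/\rho$.

For the filtered variant we use time averages, in the spirit of the restart analysis in [19]. Let $U(t)=\int_{t_0}^t\omega$, so that $\|U\|\le Cd_0/\sigma$ by (8) and (11). Integration by parts gives
$$\int\|\omega\|^2=\int\omega^\top(\omega-\bar\omega)+(U^\top\bar\omega)(t_0+\tau)-\vartheta\int U^\top(\omega-\bar\omega).$$
By (8), (14) and the Cauchy–Schwarz inequality,
$$\int d^2\le Cd_0^2\Big(\frac1\vartheta+\frac1\sigma+\frac{\sqrt{\vartheta\tau}}\sigma\Big)\le Cd_0^2\Big(\frac1\rho+\sqrt{\frac\tau\rho}\Big).$$

In both cases, (8) gives $\tau\,d(t_0+\tau)^2\le3\int d^2$. Hence $d$ is halved when $\tau$ is a sufficiently large constant times $1/\rho$. Iterate, and use $\|\xi(t)-\xi(\infty)\|\le(1+\sqrt3)d(t)$, which also follows from (8). ■

### B. The Slow Modes of DCPNA-B

Let $\vartheta=0$. In this subsection, $\xi=(x,z,y,\lambda,u)$ denotes a deviation from a regular equilibrium. It obeys $\dot\xi=J\xi$, where $J$ is obtained from (3) by deleting $\mathbf b$ and replacing $P$ with $\Pi_Z$. Here and in Subsection C, norms, inner products and adjoints on states refer to the equivalent norm
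$$\|\xi\|^2=\|x\|^2+\|z\|^2+\|y\|^2+\|\lambda\|^2+\|u\|^2+\|\Pi_Z(x+z)\|^2.$$
Near a regular equilibrium this equals $2V$, and the term containing $\tilde P$ in (9) vanishes. Thus
$$\operatorname{Re}\langle J\xi,\xi\rangle=-\mathcal D(J\xi),\qquad\mathcal D(\xi):=\|x\|^2+2\|z\|^2+y^*L_c^+y.\tag{15}$$
In particular, $\|e^{Jt}\|\le1$. For real states, polarization gives
$$\langle J\xi,\zeta\rangle+\langle\xi,J\zeta\rangle=O(\|J\xi\|\,\|J\zeta\|).\tag{16}$$
Hence $\mathcal R=\operatorname{range}J$ is the orthogonal complement of $\ker J$. We write $J^{-1}$ for the inverse of $J$ on $\mathcal R$.

Define two linear maps by
$$\begin{aligned}Xv&=(\mathbf v,\ 0,\ L_c^+\mathbf A\mathbf v,\ 0,\ 0),\\ \Lambda\ell&=(0,\ z_\ell,\ 0,\ \boldsymbol\ell,\ 2L_rz_\ell-L_r^+\Pi_S\mathbf A^\top\boldsymbol\ell),\end{aligned}$$
where $z_\ell=-(I+2L_r^2)^{-1}\Pi_Z\mathbf A^\top\boldsymbol\ell$. Their singular values lie in $[1,C]$, and their ranges are orthogonal. Substitution gives
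$$JXv=(0,0,0,\mathbf 1\otimes Bv/q,0),\qquad J\Lambda\ell=(x',0,0,\mathbf Ax',0),\tag{17}$$
where $x'=-\mathbf 1\otimes B^\top\ell/p$.

*Lemma 6:* The ranges of $X$ and $\Lambda$ lie in $\mathcal R$. On $\mathcal R$,
$$\|J^{-1}-\mathcal K\|\le C,\qquad\mathcal K:=XB^{-1}\Lambda^*-\Lambda B^{-\top}X^*.$$

*Proof:* By scaling, (10) holds for every pair $(\xi,J\xi)$. Therefore $\ker J$ is given by
$$x=0,\quad\lambda=0,\quad\Pi_Sz=0,\quad L_cy=0,\quad\Pi_Zz+L_ru=0.\tag{18}$$
Such a state is orthogonal to $Xv$. Its inner product with $\Lambda\ell$ is $2(z+L_ru)^\top z_\ell=0$. This proves the first assertion.

Let $\xi\in\mathcal R$ be real, let $f=J\xi$, and let $v,\ell$ be the means in Lemma 5. By (10) and (17), the state $\xi-Xv-\Lambda\ell$ satisfies (18) up to $O(\|f\|)$. These equations act on each coordinate through fixed matrices, so this state is within $O(\|f\|)$ of $\ker J$. It also lies in $\mathcal R$. Hence
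$$\xi=Xv+\Lambda\ell+O(\|f\|).$$
Now apply (16) with $\zeta=\Lambda\ell'$ and with $\zeta=Xv'$. By (10) and (17),
$$\begin{aligned}\langle f,\Lambda\ell'\rangle&=v^\top B^\top\ell'+O(\|f\|\,\|B^\top\ell'\|),\\ \langle f,Xv'\rangle&=-\ell^\top Bv'+O(\|f\|\,\|Bv'\|).\end{aligned}$$
As $\ell'$ and $v'$ are arbitrary, $v=B^{-1}\Lambda^*f+O(\|f\|)$ and $\ell=-B^{-\top}X^*f+O(\|f\|)$. ■

The next lemma shows that a slow mode divides its energy equally between the two ranges. States may now be complex.

*Lemma 7:* Fix $C_1>0$. Suppose that $\xi\in\mathcal R$, $\|\xi\|=1$, $\operatorname{Re}s\ge-C_1\sigma^2$, and $r=J\xi-s\xi$ satisfies $\|r\|\le\sigma^2$. Then, with constants that may also depend on $C_1$, there are $v,\ell$ such that
$$\begin{gathered}\xi=Xv+\Lambda\ell+O(\sigma),\qquad\|Bv\|+\|B^\top\ell\|=O(\sigma),\\ \|Xv\|^2=\tfrac12+O(\sigma),\qquad\|\Lambda\ell\|^2=\tfrac12+O(\sigma).\end{gathered}\tag{19}$$
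Moreover,
$$-\operatorname{Re}s=|s|^2\mathcal D(\xi)+\operatorname{Re}\langle r,\xi\rangle+O(\sigma^3).\tag{20}$$

*Proof:* By (15), $\operatorname{Re}s\le\sigma^2$. Variation of constants gives $\|e^{Jt}\xi-e^{st}\xi\|\le t\sigma^2e^{t\sigma^2}$. Thus $\|e^{Jt}\xi\|\ge\frac12$ for $0\le t\le c/\sigma^2$. For these $t$,
$$\|Je^{Jt}\xi\|=\|e^{Jt}(s\xi+r)\|\ge|s|/2-\sigma^2.$$
By (8) and scaling, $\int_0^\infty\|Je^{Jt}\xi\|^2dt\le C$. Hence $|s|\le C\sigma$, and (20) follows from (15).

Lemma 6 gives $\xi=\mathcal KJ\xi+O(\sigma)$. This is the first line of (19), with $v=B^{-1}\Lambda^*J\xi$ and $\ell=-B^{-\top}X^*J\xi$. Since $\|\mathcal K\|\le C/\sigma$, we also have $\xi=s\mathcal K\xi+O(\sigma)$.

Let $\Theta$ equal $I$ on the range of $X$ and $-I$ on its orthogonal complement. Then $\Theta\mathcal K$ is self-adjoint, and taking real parts gives
$$\langle\Theta\xi,\xi\rangle=(\operatorname{Re}s)\langle\Theta\mathcal K\xi,\xi\rangle+O(\sigma)=O(\sigma).$$
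This proves the second line of (19). ■

### C. The Exact Exponent

Define
$$\begin{aligned}M_1&=p+\tfrac1q\operatorname{tr}(L^{\rm col})^{+2},\qquad D_1=p+\tfrac1q\operatorname{tr}(L^{\rm col})^{+3},\\ M_2&=q+\tfrac1p\operatorname{tr}(L^{\rm row})^{+2}+\tfrac{2\kappa}p\operatorname{tr}\big(I+2(L^{\rm row})^2\big)^{-1},\\ D_2&=\tfrac{2\kappa}p\operatorname{tr}\big(I+2(L^{\rm row})^2\big)^{-2},\end{aligned}$$
and
$$\Gamma=\frac1{2M_1M_2}\Big(\frac{D_1}{M_1}+\frac{D_2}{M_2}\Big).\tag{21}$$

*Theorem 3:* Under Assumptions 1 and 2, the exponent $\gamma$ of DCPNA-B has the following properties.

i) With probability tending to one, $c\sigma^2\le\gamma\le C\sigma^2$ for every $p\times q$ partition.

ii) If Assumption 3 also holds, then $\gamma/\sigma^2\to\Gamma$ in probability. Consequently, for every $t>0$,
$$\mathbb P(m^2\gamma>\Gamma t^2)\longrightarrow e^{-t-t^2/2}\big(I_0(2t)+I_1(2t)\big).$$

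*Proof:* For i): Theorem 2 gives $\gamma\ge c\sigma^2$. For the other bound, we estimate the departure of $J^{-1}$ from normality [20]. By (15), the Hermitian part of $J^{-1}$ has norm at most $C$, and hence Frobenius norm at most $C\sqrt n$. The strictly upper triangular part of a Schur form of $J^{-1}$ therefore has norm at most $C\sqrt n$. So an eigenvalue $s_0$ of $J|_{\mathcal R}$ of least modulus satisfies
$$1/|s_0|=\|J^{-1}\|+O(\sqrt n)=\|\mathcal K\|+O(\sqrt n).\tag{22}$$
Here $\|\mathcal K\|=\|XB^{-1}\Lambda^*\|\ge1/\sigma$, and $\sigma\sqrt n\to0$ in probability by Theorem 1. With probability tending to one, we thus have $|s_0|\le2\sigma$, and (15) gives $-\operatorname{Re}s_0\le C\sigma^2$.

Let $\xi_0$ be a unit eigenvector for $s_0$. By (19), its $x$-component is nonzero, and we choose its phase so that this component has nonzero real part. Its $z$-component vanishes on $S$, since $s_0\ne-\frac12$. For a regular equilibrium $\xi^*$ and small $\epsilon>0$, the curve $\xi^*+\epsilon\operatorname{Re}(e^{s_0t}\xi_0)$ is therefore an admissible trajectory of (3). Hence
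$$\gamma\le-\operatorname{Re}s_0\le C\sigma^2.\tag{23}$$

For ii): We proceed in three steps.

*Step 1 (upper bound).* Apply Lemma 3 to the components of $Xv$ and $\Lambda\ell$. Up to errors $o_P(m^2)\|Bv\|^2$,
$$\|Xv\|^2=M_1\|v\|^2,\qquad\mathcal D(Xv)=D_1\|v\|^2.$$
The terms of $\|\Lambda\ell\|^2$ that contain $z_\ell$ sum to $2z_\ell^*(I+2L_r^2)z_\ell$. Thus, up to errors $o_P(m^2)\|B^\top\ell\|^2$,
$$\|\Lambda\ell\|^2=M_2\|\ell\|^2,\qquad\mathcal D(\Lambda\ell)=D_2\|\ell\|^2.$$
It follows that
$$\|\mathcal K\|^2=M_1\|\Lambda B^{-\top}\|^2+o_P(m^2)=(1+o_P(1))M_1M_2/\sigma^2.\tag{24}$$
Also $\mathcal D(Xv+\Lambda\ell)=\mathcal D(Xv)+\mathcal D(\Lambda\ell)$. Hence, uniformly over the states in Lemma 7,
$$\mathcal D(\xi)=\frac{D_1}{2M_1}+\frac{D_2}{2M_2}+o_P(1).\tag{25}$$
Combining (20) with (22)–(25) gives $\gamma\le(\Gamma+o_P(1))\sigma^2$.

*Step 2 (decay of the linear flow).* Fix $0<\varepsilon<1$ and put $\alpha=(1-\varepsilon)\Gamma\sigma^2$. In the setting of Lemma 7, we have $1\le\|J^{-1}\|(|s|+\sigma^2)$. By (20), (24) and (25),
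$$-\operatorname{Re}s\ge(\Gamma-o_P(1))\sigma^2-\|r\|.$$
So, with probability tending to one, $\|r\|\ge\min\{1,\varepsilon\Gamma/2\}\sigma^2$ for every unit $\xi\in\mathcal R$ and every $s$ with $\operatorname{Re}s\ge-\alpha$. In this half-plane, the resolvent on $\mathcal R$ therefore satisfies $\|(J-s)^{-1}\|\le C_\varepsilon/\alpha$.

We convert this into decay by the Gearhart–Prüss argument, in the form given in [21]. For a unit $\xi\in\mathcal R$, put $w(t)=\min\{\alpha t,1\}e^{(J+\alpha)t}\xi$. Then $w(0)=0$, and $\dot w-(J+\alpha)w$ has $L^2$-norm at most $e\sqrt\alpha$. By Plancherel's theorem, $\int_0^\infty\|w\|^2\le C_\varepsilon/\alpha$. For $t\ge2/\alpha$, contractivity gives $\|w(t)\|\le e\|w(t')\|$ for all $t'\in[t-1/\alpha,t]$. Hence $\|w(t)\|\le C_\varepsilon$, and
$$\|e^{Jt}|_{\mathcal R}\|\le C_\varepsilon e^{-\alpha t},\qquad t\ge0.\tag{26}$$

*Step 3 (all trajectories).* A trajectory may converge to a point where $P$ is not differentiable. We show that the remaining nonlinearity is negligible.

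Take deviations from $\xi^*=\xi(\infty)$, and put $\phi=\Pi_Z(x+z-P(x+z))=\Pi_Z(x-2\dot z)$. For all large times,
$$\dot{\tilde\xi}=J\tilde\xi+O(\|\phi\|).\tag{27}$$
For such times, $\phi_{ik}=0$ if $|z_{ik}^*|<1$, and $z_{ik}^*\phi_{ik}\ge0$ otherwise. By Theorem 2, $\Phi(t)=\int_t^\infty\phi$ is finite. Since $\frac d{dt}\Pi_Z(u-L_rx-2L_rz)=L_r\phi$, we have
$$\Pi_Z(\tilde u-L_r\tilde x-2L_r\tilde z)=-L_r\Phi.\tag{28}$$

Let $\Delta(t)=\sup_{t'\ge t}\|\tilde\xi(t')\|$ and $\epsilon_1=\Delta(t)/(\sigma\tau)$. Let hats denote the averages of the deviations, and of $\Phi$, over $[t,t+\tau]$. By (11), $\hat x$ and $\hat\lambda$ are $O(\epsilon_1)$. Averaging the first two equations in (3) gives $\hat z+L_r\hat u=O(\epsilon_1)$. With (28), this yields
$$\Pi_Z\hat z=(I+2L_r^2)^{-1}L_r^2\hat\Phi+O(\epsilon_1).$$
Because $z$ stays in the box, $\hat\Phi^\top\hat z\le0$. Hence $\|L_r\hat\Phi\|^2\le C\epsilon_1\|\hat\Phi\|$.

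For each $k\in Z$, the indices in (13) satisfy $\hat\Phi_{ik}\le0\le\hat\Phi_{i'k}$. This implies $\|\hat\Phi\|\le C\|L_r\hat\Phi\|$, and thus $\|\hat\Phi\|\le C\epsilon_1$. No entry of $\phi$ changes sign, so
$$\int_{t+\tau}^\infty\|\phi\|\le\|\Phi(t+\tau)\|_1\le\|\hat\Phi\|_1\le\frac{C\sqrt n}{\sigma\tau}\Delta(t).\tag{29}$$

The component of $\tilde\xi$ in $\ker J$ tends to zero and has derivative $O(\|\phi\|)$. To the component in $\mathcal R$, apply variation of constants from time $t+\tau$. By (26), (27) and (29),
$$\Delta(t+\tau+\tau')\le C_\varepsilon\Big(e^{-\alpha\tau'}+\frac{\sqrt n}{\sigma\tau}\Big)\Delta(t)$$
for all large $t$. Choose $\tau=m^{7/4}$ and $\tau'=(\log m)/(4\alpha)$. The factor on the right is then $O_P(m^{-1/4})$, independently of the trajectory, and $\tau/\tau'=o_P(1)$. Iteration gives
$$\gamma\ge\frac{\frac14\log m-O_P(1)}{\tau+\tau'}=(1-o_P(1))\alpha.$$
Since $\varepsilon$ is arbitrary, $\gamma/\sigma^2\to\Gamma$ in probability. Theorem 1 i) gives the limit law. ■

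### D. The Best Possible Order

Consider any approach $\dot\xi=\mathcal F(\xi,b)$ with a linear output $\mathcal C\xi$. It may be centralized and may depend on $A$ in any way. Suppose that:

1) for $b'$ near $b$, there are equilibria $\xi^*(b')$, differentiable in $b'$, whose outputs solve BP with data $b'$;
2) $\mathcal F$ is continuously differentiable near $(\xi^*(b),b)$, with input gain $\|\partial_b\mathcal F\|\le L$ at that point;
3) trajectories starting near $\xi^*(b)$ satisfy $\|\mathcal C\xi(t)-x^*\|\le Ke^{-\gamma't}\|\xi(0)-\xi^*(b)\|$ for all $t\ge0$, with overshoot $K$ and exponent $\gamma'>0$.

*Theorem 4:* Under Assumptions 1 and 2:

i) Every such approach has $\gamma'\le KL\sigma$. In particular, $\gamma'=O_P(1/m)$ if $KL$ is bounded.

ii) With probability tending to one, for every partition, the filtered variant with $\vartheta=1/m$ satisfies 1)–3) with $KL\le C$ and $\gamma'=c\min\{1,m^2\sigma^2\}/m$. All its trajectories converge with at least this exponent, and $1/\gamma'=O_P(m)$.

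*Proof:* For i): This is a standard sensitivity argument. Let $\mathcal J=\partial_\xi\mathcal F$ at the equilibrium. Linearizing 3) gives $\|\mathcal Ce^{\mathcal Jt}\|\le Ke^{-\gamma't}$. Choose a unit vector $\ell$ with $\|B^{-1}\ell\|=1/\sigma$, and let $w$ be the derivative of $\xi^*(\cdot)$ at $b$ in the direction $\ell$. By Lemma 1, the optimal basis is constant near $b$, so $\|\mathcal Cw\|=1/\sigma$. Differentiating the equilibrium equation gives $\|\mathcal Jw\|\le L$. Therefore
$$\frac1\sigma=\Big\|\int_0^\infty\mathcal Ce^{\mathcal Jt}\mathcal Jw\,dt\Big\|\le\frac{KL}{\gamma'}.$$

For ii): Take one of the $p$ copies of $x$ as the output. By (7), the regular equilibria can be chosen affine in $b'$ near $b$. The field is affine near them, with $L\le1$. Apply Theorems 2 and 1. ■

## V. EXAMPLES

The following examples evaluate (21) under Assumptions 1–3. The number of agents is $N=pq$, and $m\to\infty$ is taken before any other limit.

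### A. Strong Coupling

Let all edge weights tend to infinity. Then $M_1,D_1\to p$, $M_2\to q+2\kappa/p$ and $D_2\to2\kappa/p$. Hence
$$\Gamma\to\frac{N+4\kappa}{2(N+2\kappa)^2}.$$
In this limit the number of agents matters, but the shape of the partition does not. For a single agent and $m=n/2$, the constant is $5/18$.

### B. Rows Versus Columns on a Ring

The Laplacian $L$ of a ring with $N$ nodes and unit weights has eigenvalues $4\sin^2(\pi j/N)$. Thus $\operatorname{tr}L^{+2}\sim N^4/720$ and $\operatorname{tr}L^{+3}\sim N^6/30240$. As $N\to\infty$,
$$\Gamma\sim\frac{360}{N^4}\quad(p=N,\ q=1),\qquad\qquad\Gamma\sim\frac{60}{7N^2}\quad(p=1,\ q=N).$$
On the same large ring, the exponent for the column partition exceeds that for the row partition by a factor asymptotic to $N^2/42$.

*Remark 1:* For a square Gaussian matrix, the analogue of (2) is $e^{-t-t^2/2}$ [12], whose lower tail is linear in $t$. In contrast, $1-Q(t)\sim t^3/6$ as $t\to0$. The basis selected by BP has the same order of conditioning as a planted Gaussian basis, but it is much less often nearly singular.

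*Remark 2:* Assumption 1 models image recovery. It excludes exactly sparse signals, about which we make no claim. The exponent describes the eventual approach to the BP solution $x^*$. We do not bound the time $t_0$ at which this phase begins.

## VI. CONCLUSION

For Gaussian matrices, fixed networks and signals satisfying Assumption 1, the global convergence theorem of [1] can be strengthened to exponential convergence, with a worst-case exponent of order exactly $m^{-2}$. For balanced random partitions, the limit law of this exponent separates into a universal random factor, which comes from the optimal basis, and the explicit network factor (21). A local filter improves the order to $m^{-1}$, which is the best possible in the class of Theorem 4. The length of the initial phase, and networks that grow with $m$, remain to be studied.
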